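\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ind}{ind}
\newcommand{\proof}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{\bfseries\large Spatiotemporal Gaussian random fields restricted to spheres: multipole memory and exceptional radii for moving excursions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian random field on $\mathbb{R}^d\times\mathbb{R}$, $d\geq2$, homogeneous and isotropic in space and stationary in time, is observed on a sphere. We determine all the sequences of memory exponents that its multipoles can have. We then ask for how many radii the sojourn measure above a positive level can fail to be asymptotically normal as the time horizon $T$ grows. Here the covariance is assumed to vanish at large time lags, uniformly in space, and to have no dominant temporal cycle. It may change sign and need not be regularly varying. At a fixed level, the exceptional radii have zero Hausdorff $f$--measure for every such field if and only if $\int_0 f(t)\,dt/(t\log(1/t))<\infty$. The same test holds for moderately growing levels. When the covariance decays like a power, these include all levels $o(\sqrt{\log T})$ bounded away from zero. For a scale of higher levels, which arises when the decay is very slow, we find the largest possible dimension of the exceptional set. In all these cases, a non--Gaussian limit law as $T\to\infty$ can exist only on the nodal spheres of a single radial wave.
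\end{abstract}

\section{Introduction}

\subsection{Connections with Cosmology and Statistical Physics}

Spherical data are often a section of a field that fills space. The Cosmic Microwave Background, for instance, is emitted from a sphere whose radius is set by the time of observation. The covariances of such fields need not be positive. Acoustic oscillations, and pattern formation with a preferred wavelength, produce correlations that change sign with distance.

Leonenko and Ruiz--Medina \cite[Section 7]{LR} build their spherical fields in this way. They restrict a spatiotemporal Gaussian random field (STGRF) to the unit sphere, and express its time--varying angular spectrum through Bessel functions. They then obtain central limit theorems for its sojourn measure above fixed and moving levels under long--range dependence (LRD). Their argument uses a nonnegative covariance.

This construction raises a question that has no counterpart for fields defined on the sphere alone. All the multipoles, on all the concentric spheres, come from one spectral measure. \emph{How differently can the multipoles remember the past, and on how many of the spheres can the central limit theorem fail?}

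\subsection{State of the art}

Limit theorems under LRD rest on the reduction principle of \cite{DM,Taqqu}. Rising levels are treated in \cite{Berman,Pham}, and spatiotemporal sojourns in \cite{LR0,LR}.

On the sphere cross time, the closest work is that of Marinucci, Rossi and Vidotto \cite{MRV}. They give the multipole of degree $l$ a freely chosen memory exponent $\beta_l$. At a fixed nonzero level they obtain a composite Rosenblatt limit when $2\min_{l\geq1}\beta_l<\min(\beta_0,1)$ and the minimum is attained at finitely many degrees. D\"uker, Ruiz--Medina and Zoubouloglou \cite{DRZ} prove a Hilbert space non--central limit theorem and apply it to spherical sojourns at integer times. Non--central limits of Hermite rank two are obtained in \cite{RM} for restricted fields and in \cite{LMNP} for the Gneiting class. These results assume power--type asymptotics, and do not study how the limit depends on the radius of a fixed sphere.

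Two related effects are known. Restriction limits how negative a spherical correlation can be (see \cite{Gneiting}). Also, for random waves on growing balls, the first chaos can be too small to determine the limit \cite{MN}. We know of no earlier description of the memory exponents of restricted fields, or of their exceptional radii.

\subsection{Contribution}

Theorem \ref{tmem} answers the first half of the question, with no assumption on the spectral measure. The possible sequences $(\beta_l)$ are exactly the minima of two sequences. One is concave and nondecreasing. The other alternates between two values whose ratio is at most $(d+1)/(d-1)$, except that one of its larger terms may be raised. Only one term can be raised because of Siegel's theorem on zeros of Bessel functions. In particular, no restricted field satisfies the hypotheses of the Rosenblatt theorem of \cite{MRV} quoted above.

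For the second half we assume that the covariance vanishes at large time lags and has no dominant temporal cycle (\textbf{Condition 2}). The level $u(T)$ is positive and bounded away from zero. As in \cite{LR}, it satisfies $u^2=o(\log T)$ and $u^2\kappa\to0$, where $\kappa(T)$ bounds the correlation at lags beyond a power of $T$ (\textbf{Condition 3}). Theorems \ref{tupper}--\ref{tsharp} give the following.
\begin{itemize}
\item Let $u^2=O(\kappa^{-\theta})$ with $\theta<1$. The exceptional radii are null for every Hausdorff gauge $f$ with $\int_0f(t)\,dt/(t\log(1/t))<\infty$. For any other gauge they can have infinite measure and contain a dense $G_\delta$ set, even at a fixed level.
\item Let $u^2=O(\kappa^{-1}\log^{-\alpha}(1/\kappa))$. If $\alpha>2$, the largest possible dimension of the exceptional set is $2/\alpha$. If $0<\alpha\leq2$, every radius can be exceptional.
\item The radii with a non--Gaussian limit as $T\to\infty$ are zeros of one function $J_{(d-2)/2}(\lambda_0r)$.
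\end{itemize}
Negative levels follow by symmetry. The level zero is not treated.

Section \ref{sprel} collects estimates for Bessel functions, and Section \ref{smem} classifies the memory exponents. Section \ref{scrit} gives a criterion for normality in terms of the first two chaoses. The exceptional radii are bounded in Section \ref{srad}. Section \ref{ssharp} shows that the bounds are attained and gives two examples.

\section{Preliminaries}\label{sprel}

Let $d\geq2$ and $\nu=(d-2)/2$. We write $A\lesssim B$ if $A\leq kB$ for a constant $k$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on the field, the radius and fixed indices, but never on $T$.

\medskip
\noindent\textbf{Condition 1}. $Z$ is a measurable, mean--square continuous, centered Gaussian field on $\mathbb{R}^d\times\mathbb{R}$, with $\E[Z(x,t)Z(y,s)]=C(\|x-y\|,|t-s|)$ and $C(0,0)=1$.
\medskip

We recall the spectral formulas of \cite[Section 7]{LR}, with all measures normalized. There is a probability measure $\G$ on $[0,\infty)^2$ such that
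\[
C(z,\tau)=\int Y_d(\lambda z)\cos(\mu\tau)\,\G(d\lambda,d\mu),\qquad Y_d(x)=2^\nu\Gamma(\nu+1)x^{-\nu}J_\nu(x).
\]
Let $\sigma$ be the uniform probability on the unit sphere $\mathbb{S}$. Let $S_{lm}$, $l\geq0$, $1\leq m\leq h(l,d)$, be real spherical harmonics, orthonormal in $L_2(\sigma)$. On the sphere of radius $r$, the multipoles $a_{lm}(t)=\int Z(rv,t)S_{lm}(v)\,\sigma(dv)$ are independent stationary processes with covariances
\begin{equation}\label{Al}
A_l(r,\tau)=\int w_l(\lambda r)\cos(\mu\tau)\,d\G,\qquad w_l(x)=\left[2^\nu\Gamma(\nu+1)x^{-\nu}J_{l+\nu}(x)\right]^2 .
\end{equation}
Here $w_0=Y_d^2$ and $\sum_lh(l,d)w_l=1$.

The following facts are in \cite[Chapters 7 and 15]{Watson}. For $\omega\geq0$, the positive zeros of $J_\omega$ are simple and exceed $2$, and $J_\omega$ and $J_\omega'$ are positive on $(0,\omega]$. By \emph{Siegel's theorem} (Bourget's hypothesis, \cite[\S15.28]{Watson}), $J_{k+\nu}$ and $J_{l+\nu}$ have no common positive zero when $k\neq l$ are nonnegative integers.

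Finally, fix $l_0$, and put $\vartheta=x-(l_0+\nu)\pi/2-\pi/4$ and $e_n=(4(n+\nu)^2-1)/8$. The $e_n$ are distinct rational numbers. We have $w_n(x)=k_dx^{1-d}y_n^2(x)$, where $y_n(x)=\pm\sqrt{\pi x/2}\,J_{n+\nu}(x)$. With suitable signs, Hankel's expansion gives, as $x\to\infty$,
\begin{equation}\label{hankel}
y_n(x)=\begin{cases}\cos\vartheta-e_nx^{-1}\sin\vartheta+O(x^{-2}),&n-l_0\text{ even},\\ \sin\vartheta+O(x^{-1}),&n-l_0\text{ odd},\end{cases}
\end{equation}
and $y_{l_0}'(x)=-\sin\vartheta+O(x^{-1})$.

\begin{lemma}\label{lcomp}
\begin{itemize}
\item[(i)] $x^{-2l}w_l(x)$ extends to a continuous positive function on $[0,1]$.
\item[(ii)] If $k-l$ is odd, then $w_k+w_l\asymp x^{1-d}$ on $[1,\infty)$. In particular, $w_0+w_1\asymp(1+x)^{1-d}$ on $[0,\infty)$.
\item[(iii)] If $k,l,n$ have the same parity and $k\neq l$, then $w_n+x^{-1-d}\lesssim w_k+w_l$ on $[1,\infty)$.
\item[(iv)] For every $K$ there is $\ell>0$ such that $w_0(\lambda r)+w_0(\lambda r')\gtrsim|r-r'|^2$, uniformly over $\lambda,r,r'\in[0,K]$ with $|r-r'|\leq\ell$.
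\end{itemize}
\end{lemma}

\proof Part (i) follows from the power series and the absence of zeros in $(0,1]$. On bounded intervals, (ii) and (iii) follow from Siegel's theorem. For large $x$, (ii) follows from (\ref{hankel}).

For (iii), take $l_0=l$. Up to $O(x^{-2})$, the vector $(y_k,y_l)$ is the image of $(\cos\vartheta,x^{-1}\sin\vartheta)$ under a fixed invertible matrix. The latter vector has norm at least $1/x$. Hence, for large $x$,
\[
y_k^2+y_l^2\gtrsim\cos^2\vartheta+x^{-2}\sin^2\vartheta\gtrsim y_n^2+x^{-2}.
\]

For (iv), give the zeros of $Y_d$ in $[0,K^2]$ disjoint compact interval neighborhoods in $(0,\infty)$ on which $Y_d'\neq0$. If $\lambda r$ and $\lambda r'$ lie in the same interval, then $\lambda$ is bounded below and $|Y_d(\lambda r)-Y_d(\lambda r')|\gtrsim|r-r'|$. Otherwise, for small $\ell$, one of the two points stays at a fixed distance from the zeros, and the sum is bounded below. \qed

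The next lemma says that a high spatial frequency cannot be concentrated on a few multipoles. It is uniform in $l$.

\begin{lemma}\label{lspread}
For every integer $N\geq1$ there is $x_N$ such that
\[
w_l(x)\leq\frac8N\sum_{k\geq0,\ |k-l|\leq2N}w_k(x)\qquad\text{for all }x\geq x_N,\ l\geq0.
\]
\end{lemma}

\proof For the finitely many $l<2N$, the sum contains $N$ disjoint pairs of consecutive indices, and (\ref{hankel}) gives the claim. Let $l\geq2N$ and $x\geq2N$. Put $t=(l+\nu)/x$, $z_k=J_{l+\nu+k}(x)$ and $\|z\|^2=\sum_{|k|\leq2N}z_k^2$.

Suppose $t\geq2$. Then all the orders involved are at least $x$. For $\omega\geq x$,
\[
J_\omega(x)=J_{\omega+1}'(x)+\frac{\omega+1}xJ_{\omega+1}(x)\geq J_{\omega+1}(x)>0.
\]
Hence $\|z\|^2\geq2Nz_0^2$.

Suppose $t\leq2$, and put $s_k=(z_k+z_{-k})/2$. The three--term recurrence gives $s_0=z_0$, $s_1=tz_0$ and
\[
s_{k+1}+s_{k-1}=2ts_k+(k/x)(z_k-z_{-k}).
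\]
Thus $s_k=\mathsf{T}_k(t)z_0+O_N(\|z\|/x)$ for $k\leq2N$, where $\mathsf{T}_k$ is the Chebyshev polynomial. Since $\mathsf{T}_{2k}=2\mathsf{T}_k^2-1$, we have $\mathsf{T}_k^2+\mathsf{T}_{2k}^2\geq1/4$, and so $\sum_{k=1}^{2N}\mathsf{T}_k^2\geq N/8$. Also $\sum_{k=1}^{2N}s_k^2\leq\|z\|^2/2$. Therefore $\sqrt{N/8}\,|z_0|\leq(2^{-1/2}+O_N(1/x))\|z\|\leq\|z\|$ for large $x$. \qed

\section{Memory exponents of the multipoles}\label{smem}

For a bounded function $v\geq0$, put
\[
\ind v=\min\left\{1,\ \liminf_{T\to\infty}\frac{\log(1/v(T))}{\log T}\right\}\in[0,1].
\]
Note that $\ind(v+v')=\min\{\ind v,\ind v'\}$. The \emph{memory exponent} of degree $l$ is
\[
\beta_l=\ind\Var\left(\frac1T\int_0^Ta_{lm}(t)\,dt\right).
\]
It is defined for every field. If $A_l(r,\cdot)$ is regularly varying with index $-A$, then $\beta_l=\min\{A,1\}$, so these exponents extend those of \cite{MRV}.

Call a sequence $(p_l)_{l\geq0}$ \emph{alternating} if, for some index $l_0$,
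\[
p_l=\begin{cases}a,&l-l_0\text{ odd},\\ b,&l-l_0\text{ even},\ l\neq l_0,\\ c,&l=l_0,\end{cases}\qquad 0\leq a\leq b\leq c\leq1,\quad b\leq\frac{d+1}{d-1}\,a.
\]

\begin{theorem}\label{tmem}
Fix $r>0$. A sequence $(\beta_l)_{l\geq0}$ consists of the memory exponents of some field satisfying \textbf{Condition 1} if and only if
\[
\beta_l=\min\{g_l,p_l\},\qquad l\geq0,
\]
where $(g_l)$ is a concave nondecreasing sequence in $[0,1]$ and $(p_l)$ is alternating. The field can then be chosen so that each $A_l(r,\cdot)$ is positive and regularly varying with index $-\beta_l$.
\end{theorem}

\proof By scaling, take $r=1$.

\emph{Necessity.} Consider the measure
\[
\G_T(d\lambda)=\int_{\mu\geq0}\left(\frac{\sin(\mu T/2)}{\mu T/2}\right)^2\G(d\lambda,d\mu),
\]
whose mass is at most one. By (\ref{Al}), $\beta_l=\ind\int w_l\,d\G_T$. By Lemma \ref{lcomp}(i), this equals $\min\{g_l,p_l\}$, where
\[
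g_l=\ind\int_{[0,1]}\lambda^{2l}\,d\G_T,\qquad p_l=\ind\int_{(1,\infty)}w_l\,d\G_T.
\]
The first integral is nonincreasing and log--convex in $l$. The lower limit is superadditive, so $g$ is nondecreasing and concave.

Let $a=\ind\int_{(1,\infty)}\lambda^{1-d}\,d\G_T$. By Lemma \ref{lcomp}(ii), $\min\{p_k,p_l\}=a$ whenever $k-l$ is odd. Hence $p\geq a$, and $p=a$ on the whole of one parity class. Let $b$ be the infimum of $p$ on the other class. By Lemma \ref{lcomp}(iii), $\min\{p_k,p_l\}=b$ for all distinct $k,l$ in that class. So at most one term exceeds $b$. The same lemma gives $b\leq\ind\int_{(1,\infty)}\lambda^{-1-d}\,d\G_T$. By H\"older's inequality,
\[
\int_{(1,\infty)}\lambda^{-1-d}\,d\G_T\geq\left(\int_{(1,\infty)}\lambda^{1-d}\,d\G_T\right)^{(d+1)/(d-1)}.
\]
Thus $b\leq a(d+1)/(d-1)$, and $p$ is alternating.

\emph{Sufficiency.} Put $\zeta=(b-a)/2$ and $\gamma=a-(d-1)\zeta\geq0$. We first find a measurable function $\lambda:(0,1]\to(0,\infty)$ such that, with constants $k_l>0$,
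\begin{equation}\label{curve}
s^\gamma w_l(\lambda(s))\sim k_ls^{p_l},\qquad s\to0,\quad l\geq0.
\end{equation}
If $a=b=c$, take $\lambda=1$. If $a=b<c$, take $\lambda(s)=j+s^{(c-a)/2}$, where $j$ is a positive zero of $J_{l_0+\nu}$. This zero is simple, and $w_l(j)>0$ for $l\neq l_0$ by Siegel's theorem.

If $a<b$, let $j(s)$ be the first zero of $J_{l_0+\nu}$ beyond $s^{-\zeta}$, and take
\[
\lambda(s)=j(s)+\sqrt2\,s^{(c-a)/2}\sim s^{-\zeta}.
\]
At $x=\lambda(s)$, (\ref{hankel}) gives $|\sin\vartheta|\to1$, so $y_n^2\to1$ when $n-l_0$ is odd. When $n-l_0$ is even,
\[
y_{l_0}=-(\sqrt2+o(1))s^{(c-a)/2}\sin\vartheta,\qquad y_n-y_{l_0}=-(e_n-e_{l_0}+o(1))s^\zeta\sin\vartheta.
\]
Here $(c-a)/2\geq\zeta$. In case of equality the two terms do not cancel, since $\sqrt2$ is irrational. As $s^\gamma\lambda(s)^{1-d}\sim s^a$, (\ref{curve}) follows.

Next put $\zeta_n=g_{n+1}-g_n\geq0$ and $\gamma_n=g_n-n\zeta_n$. By concavity, $\gamma_n+\zeta_nl\geq g_l$, with equality for $n=l$. In particular $\gamma_n\geq0$. Define, with a normalizing constant $k$,
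\[
C(z,\tau)=k\int_0^1\Big[s^\gamma Y_d(\lambda(s)z)+\sum_{n\geq0}2^{-n}s^{\gamma_n}Y_d(s^{\zeta_n/2}z)\Big]\frac{e^{-s\tau}\,ds}{s\log^2(e/s)}.
\]
This is a continuous covariance function. Its $A_l$ is the same integral with the bracket replaced by
\[
s^\gamma w_l(\lambda(s))+\sum_{n\geq0}2^{-n}s^{\gamma_n}w_l(s^{\zeta_n/2}).
\]
By (\ref{curve}), Lemma \ref{lcomp}(i) and dominated convergence, this expression is asymptotic to a positive multiple of $s^{\min\{g_l,p_l\}}$. Karamata's theorem for Laplace transforms \cite[Section 1.7]{BGT} shows that $A_l$ is regularly varying with index $-\min\{g_l,p_l\}$. \qed

\begin{remark}
The set $\{l:g_l=g_0\}$ is $\{0\}$ or $\mathbb{N}_0$. Hence the degrees with the smallest exponent form one of the following sets: $\{0\}$, all degrees, all degrees but one, the even degrees, the odd degrees, or the odd degrees together with $0$. If $\beta_0>\min_l\beta_l$, this set consists of all $l\geq1$ or of all odd $l$. It is then infinite and contains the dipole, whereas the Rosenblatt limit of \cite[Theorem 2]{MRV} is stated for a finite set.
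\end{remark}

\section{A normality criterion for moving levels}\label{scrit}

We consider the sojourn measure and its standardization,
\[
N_T(r)=\int_0^T\!\!\int_{\mathbb{S}}\mathbb{I}_{Z(rv,t)\geq u(T)}\,\sigma(dv)\,dt,\qquad \widetilde N_T(r)=\frac{N_T(r)-\E N_T(r)}{\sqrt{\Var N_T(r)}}.
\]
Put $\widetilde\G(d\mu)=\int_{\lambda\geq0}(1+\lambda)^{1-d}\,\G(d\lambda,d\mu)$.

\medskip
\noindent\textbf{Condition 2}.
\begin{itemize}
\item[(i)] $\sup_{z\geq0}|C(z,\tau)|\to0$ as $\tau\to\infty$.
\item[(ii)] (No dominant cycle.) $\sup_{\mu\geq0}\widetilde\G([\mu,\mu+\eta])\lesssim\widetilde\G([0,\eta])$ as $\eta\to0$.
\end{itemize}

\begin{remark}\label{rcycle}
Part (ii) holds if $A_0(r,\cdot)+A_1(r,\cdot)\geq0$ for one radius $r$. Indeed, by Lemma \ref{lcomp}(ii), the spectral measure of $A_0+A_1$ is comparable to $\widetilde\G$. Its symmetrization and the function $(1-|\mu|/\eta)_+$ both have nonnegative Fourier transforms. Their convolution is therefore largest at the origin, which gives (ii). Since
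\[
A_0+A_1=\iint C(r\|v-v'\|,\tau)(1+\langle v,v'\rangle)\,\sigma(dv)\sigma(dv'),
\]
this covers all $C\geq0$. By (\ref{Al}), it also covers all mixtures of products of an isotropic spatial covariance, of any sign, with a nonnegative temporal covariance.
\end{remark}

\noindent\textbf{Condition 3}. $\inf_Tu(T)>0$, $u^2(T)=o(\log T)$ and $u^2(T)\kappa(T)\to0$, where, for some $\delta\in(0,1)$,
\[
\kappa(T)=T^{\delta-1}+\sup\{|C(z,\tau)|:\ z\geq0,\ \tau\geq T^\delta\}.
\]

These growth restrictions follow Condition 6 of \cite{LR}, without its LRD requirement. Under \textbf{Condition 2(i)}, every fixed level $u>0$ is allowed.

Let $\mathsf{C}$ be the covariance operator of $Z(rv,t)$ on $L_2(\mathbb{S}\times[0,T],\sigma\otimes dt/T)$. Points of this probability space are denoted by $x,y$, the field by $Z_x$, and the kernel by $C_{xy}$. Define
\[
V=\iint C_{xy},\qquad Q=\iint C_{xy}^2,\qquad P=\|\mathsf{C}\|\leq\sqrt Q,\qquad \Delta=\frac{u^2P^2}{V+u^2Q}.
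\]
We shall use the bound
\begin{equation}\label{row}
\sup_x\int C_{xy}^2\,dy\leq4Q.
\end{equation}
To prove it, let $B(\tau)\geq0$ be the average of $C^2(r\|v-v'\|,\tau)$ over $v'$. Then $Q=Q(T)$ is the variance of the mean over $[0,T]$ of a stationary process with covariance $B$. Hence $Q(2T)\leq Q(T)$. The left side of (\ref{row}) is at most $\frac2T\int_0^TB\leq4Q(2T)$.

\begin{theorem}\label{tcrit}
Assume \textbf{Conditions 1 and 3}. Fix $r$, and let $T\to\infty$ along a sequence.
\begin{itemize}
\item[(i)] If $\Delta\to0$, then $\widetilde N_T(r)$ converges in law to $\mathcal{N}(0,1)$.
\item[(ii)] If $\liminf\Delta>0$ and $Q\geq T^{(\delta-1)/2}$, then every subsequential limit law of $\widetilde N_T(r)$ has mean zero and positive third moment.
\end{itemize}
\end{theorem}

For quadratic forms, the comparison of $P^2$ with $Q$ is classical. The work lies in the higher chaoses, which need not be negligible. For them we use Gaussian integration by parts, in the spirit of \cite{NPY,NZ}.

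\medskip
\proof Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and $\mathcal{J}_n=\phi(u)H_{n-1}(u)$. Write $(N_T-\E N_T)/T=F_1+F_2+F_3$, where
\[
F_1=\phi(u)\int Z_x,\qquad F_2=\frac{u\phi(u)}2\int H_2(Z_x),\qquad F_3=\int\chi(Z_x),
\]
and $\chi=\sum_{n\geq3}\mathcal{J}_nH_n/n!$. The variance $s^2$ of the sum satisfies
\begin{equation}\label{slow}
s^2\geq\Var(F_1+F_2)=\phi^2(u)(V+u^2Q/2).
\end{equation}
We use the classical identity (see \cite[Section 6]{LR})
\begin{equation}\label{biv}
\sum_{n\geq1}\frac{\mathcal{J}_n^2}{n!}\rho^n=\frac1{2\pi}\int_0^\rho\exp\left(-\frac{u^2}{1+v}\right)\frac{dv}{\sqrt{1-v^2}}.
\end{equation}
We also use the Malliavin--Stein bound \cite[Theorem 5.1.3]{NP}. Put $\Gamma(F,F')=\langle DF,-DL^{-1}F'\rangle$. For centered $F\in\mathbb{D}^{1,2}$, the Wasserstein distance from $F/\sqrt{\Var F}$ to $\mathcal{N}(0,1)$ is at most $\sqrt{\Var\Gamma(F,F)}/\Var F$.

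\medskip
\emph{Step 1: the first two chaoses.} Let $q_i$ be the eigenvalues of $\mathsf{C}$. The Karhunen--Lo\`eve expansion gives
\[
F_1+F_2=\phi(u)\sum_i\left[b_i\xi_i+\tfrac12uq_i(\xi_i^2-1)\right],
\]
with independent standard normal $\xi_i$, $\sum b_i^2=V$, $\sum q_i^2=Q$ and $\max q_i=P$. Hence
\begin{align}
\Var\Gamma(F_1+F_2,F_1+F_2)&=\phi^4(u)\sum_i\left[\tfrac94u^2q_i^2b_i^2+\tfrac12u^4q_i^4\right]\notag\\
&\lesssim\Delta\,[\Var(F_1+F_2)]^2,\label{g12}\\
\E(F_1+F_2)^3&=\phi^3(u)\sum_i\left[3uq_ib_i^2+u^3q_i^3\right]\notag\\
&\geq\Delta^{3/2}[\Var(F_1+F_2)]^{3/2}.\label{third}
\end{align}

\emph{Step 2: the case $Q\geq T^{(\delta-1)/2}$.} We have $\Var F_3=\iint\Psi(C_{xy})$, where $\Psi(\rho)=\sum_{n\geq3}\mathcal{J}_n^2\rho^n/n!$ and $|\Psi|\leq1$. Put $\rho_0=1/(2+u^2)$. By (\ref{biv}), $\Psi(\rho_0)\leq4\phi^2(u)\rho_0$. Therefore $|\Psi(\rho)|\leq4\phi^2(u)\rho_0^{-2}|\rho|^3$ for $|\rho|\leq\rho_0$. Eventually $\kappa\leq\rho_0$. Splitting the integral at the time lag $T^\delta$ gives
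\[
\Var F_3\leq2T^{\delta-1}+4\phi^2(u)(2+u^2)^2\kappa Q=o(s^2),
\]
by (\ref{slow}), since $\phi(u)=T^{-o(1)}$ and $u^2\kappa\to0$. In this case (i) follows from (\ref{g12}). Part (ii) follows from (\ref{third}), because the standardized fourth moments of $F_1+F_2$ are bounded by hypercontractivity.

\medskip
\emph{Step 3: smoothing.} Passing to subsequences, it remains to prove (i) when $Q\leq T^{(\delta-1)/2}$. Then $Q\to0$, and $s^2\geq Q^{1+o(1)}$ by (\ref{slow}).

Let $\mathsf{U}_v$ be the Mehler operator, $\mathsf{U}_vH_n=v^nH_n$. It is a contraction of $L_4(\mathbb{R},\phi)$ for $0\leq v\leq1$. Put $h=Q^{1/100}$, $\varrho=\sqrt{1-h^2}$ and $F_3'=\int\mathsf{U}_\varrho\chi(Z_x)$. By (\ref{biv}),
\[
\Var(F_3-F_3')\leq Q\sum_{n\geq1}\frac{\mathcal{J}_n^2}{n!}(1-\varrho^n)\leq\frac{Q\arccos\varrho}{2\pi}\leq hQ=o(s^2).
\]
So we may replace $F_3$ by $F_3'$. In view of (\ref{g12}), it suffices to show that each term of $\Gamma$ involving $F_3'$ has variance $o(s^4)$.

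Put $\psi_1=(\mathsf{U}_\varrho\chi)'$ and $\psi_2=\int_0^1\mathsf{U}_v\psi_1\,dv$. Then
\[
DF_3'=\int\psi_1(Z_x)\,DZ_x,\qquad -DL^{-1}F_3'=\int\psi_2(Z_x)\,DZ_x.
\]
Both functions have Hermite rank at least two. The function $\mathsf{U}_\varrho\chi(z)$ differs from $\Phi((\varrho z-u)/h)$ by a quadratic polynomial with bounded coefficients. Hence $\psi_1,\psi_2$ and their first three derivatives have $L_4$ norms $O(h^{-4})$. Below, $\psi$ stands for either function.

\medskip
\emph{Step 4: mixed terms.} The terms pairing $F_1$ with $F_3'$ have the form $\phi(u)\int(\mathsf{C}1)(x)\psi(Z_x)$. By (\ref{row}) and Schur's test, their second moments are
\[
\lesssim h^{-8}Q\,\phi^2(u)\|\mathsf{C}1\|^2\leq h^{-8}Q\,\phi^2(u)PV\leq h^{-8}Q^{3/2}s^2=o(s^4).
\]
The terms pairing $F_2$ with $F_3'$ have the form $u\phi(u)\int W_x\psi(Z_x)$, where $W=\mathsf{C}Z$. By (\ref{row}), $|\E W_xW_y|\leq4PQ\leq4Q^{3/2}$ and $|\E W_xZ_y|\leq4Q$. For $\Theta=\psi(Z_x)\psi(Z_y)$, integration by parts gives
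\[
\E[W_xW_y\Theta]=\E[W_xW_y]\,\E\Theta+\sum_{i,j\in\{x,y\}}\E[W_xZ_i]\,\E[W_yZ_j]\,\E[\partial_i\partial_j\Theta].
\]
Here $|\E\Theta|\lesssim h^{-8}C_{xy}^2$. Also $|\E\partial_i\partial_j\Theta|\lesssim h^{-8}|C_{xy}|$, since at least one of the two factors is centered. Integrating, these terms have second moments $O(h^{-8}Q^{5/2})=o(s^4)$.

\medskip
\emph{Step 5: the term $\Gamma(F_3',F_3')$.} Take four points, labelled $1,\dots,4$, and put $\psi_3=\psi_1$, $\psi_4=\psi_2$. Gaussian interpolation gives
\[
\Var\Gamma(F_3',F_3')=\sum_{i\in\{1,2\},\,j\in\{3,4\}}\int C_{12}C_{34}C_{ij}\int_0^1\E_v\Big[\partial_i\partial_j\prod_{k=1}^4\psi_k(Z_k)\Big]dv.
\]
Under $\E_v$, the covariances between $\{1,2\}$ and $\{3,4\}$ are multiplied by $v$. Let $\{i,i'\}=\{1,2\}$ and $\{j,j'\}=\{3,4\}$. The factors at $i'$ and $j'$ are not differentiated.

If $\psi=\sum_{n\geq2}c_nH_n$, put
\[
\psi^\flat=\sum_{n\geq2}c_nH_{n-2}=\int_0^1(1-v)\,\mathsf{U}_v\psi''\,dv.
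\]
Its $L_4$ norm is $O(h^{-4})$. For a smooth function $\Theta$ of the other three variables, with derivatives of polynomial growth, two integrations by parts give
\[
\E_v[\psi(Z_{i'})\Theta]=\sum_{k,k'\neq i'}\E_v[Z_{i'}Z_k]\,\E_v[Z_{i'}Z_{k'}]\,\E_v[\psi^\flat(Z_{i'})\partial_k\partial_{k'}\Theta].
\]
By H\"older's inequality, the expectation in the variance formula is therefore $O(h^{-16}\max_{k\neq i'}C_{i'k}^2)$. The same bound holds with $j'$ in place of $i'$. Taking the geometric mean, the variance is at most a constant times $h^{-16}$ times a finite sum of integrals
\[
\int|C_{i'i}C_{ij}C_{jj'}|\cdot|C_{i'k}C_{j'k'}|,\qquad k\neq i',\ k'\neq j'.
\]

By (\ref{row}) and successive removal of leaves, a product of covariances along a forest with $n$ edges has $L_2$ norm at most $(4Q)^{n/2}$. If the last two edges are distinct, both displayed factors are forests. If they coincide, regroup the integrand as $|C_{j'i'}C_{i'i}C_{ij}|\cdot|C_{i'j'}C_{j'j}|$, which is again a product of two forests. By Cauchy--Schwarz, each integral is at most $(4Q)^{5/2}$. Thus $\Var\Gamma(F_3',F_3')\lesssim h^{-16}Q^{5/2}=o(s^4)$. \qed

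\begin{remark}
If $C\geq0$, the proof of (\ref{row}) and Schur's test give $P\leq4V$. Since $V\leq2\kappa$, we get $\Delta\leq32u^2\kappa\to0$. So no radius is exceptional, in agreement with \cite[Theorems 5 and 6]{LR}.
\end{remark}

\section{Exceptional radii}\label{srad}

Let $\mathcal{E}(u)$ be the set of $r>0$ for which $\widetilde N_T(r)$ does not converge in law to $\mathcal{N}(0,1)$. A \emph{gauge} is a positive, continuous, nondecreasing function $f$, defined near $0+$, with $f(0+)=0$ and $f(t)/t$ nonincreasing. We write $\mathcal{H}^f$ for its Hausdorff measure, and consider the test
\begin{equation}\label{test}
\int_0\frac{f(t)}{t\log(1/t)}\,dt<\infty.
\end{equation}
For any $k,k'>0$ and $p>1$, the substitution $t=k\exp(-k'p^s)$ shows that (\ref{test}) is equivalent to $\sum_nf(k\exp(-k'p^n))<\infty$.

\begin{theorem}\label{tupper}
Assume \textbf{Conditions 1 and 2}, and consider levels satisfying \textbf{Condition 3}.
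\begin{itemize}
\item[(i)] Let $\mathcal{E}$ be the union of the sets $\mathcal{E}(u)$ over all levels with $u^2=O(\kappa^{-\theta})$ for some $\theta<1$. Then $\mathcal{H}^f(\mathcal{E})=0$ for every gauge satisfying (\ref{test}). In particular, $\mathcal{E}$ has Hausdorff dimension zero.
\item[(ii)] Let $\alpha>2$. The union of the sets $\mathcal{E}(u)$ over all levels with $u^2=O(\kappa^{-1}\log^{-\alpha}(1/\kappa))$ has Hausdorff dimension at most $2/\alpha$.
\end{itemize}
\end{theorem}

\begin{remark}
The gauge $(\log\log(1/t))^{-s}$ satisfies (\ref{test}) exactly when $s>1$. If $\sup_z|C(z,\tau)|=O((\log\tau)^{-1-\varepsilon})$ for some $\varepsilon>0$, then (i) covers every level with $\inf u>0$ and $u^2=o(\log T)$.
\end{remark}

We first show that a large eigenvalue of $\mathsf{C}$ forces spectral mass at bounded spatial frequencies and near zero temporal frequency. Put $M_K(\eta)=\G([0,K]\times[0,\eta])$.

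\begin{lemma}\label{llow}
Assume \textbf{Conditions 1 and 2}, and fix $r$. Let $T\to\infty$ through a set on which $P\gtrsim\sqrt Q$. Then, on this set, $P\lesssim M_{K_0}(1/T)$ for some $K_0$, and the probability measures
\[
\pi_T(d\lambda)=\frac{(1+\lambda)^{1-d}\,\G(d\lambda,[0,1/T])}{\widetilde\G([0,1/T])}
\]
are tight.
\end{lemma}

\proof The operator $\mathsf{C}$ is a direct sum of copies of the operators $\mathsf{A}_l$ with kernels $A_l(r,|t-s|)$ on $L_2([0,T],dt/T)$. Hence $P=\sup_l\|\mathsf{A}_l\|$ and $\sum_l\|\mathsf{A}_l\|^2\leq Q$. For a real unit vector $g$,
\[
\langle\mathsf{A}_lg,g\rangle=\int w_l(\lambda r)|\widehat g(\mu)|^2\,d\G,\qquad\widehat g(\mu)=\frac1T\int_0^Tg(t)e^{i\mu t}\,dt.
\]
By Lemma \ref{lspread} and Cauchy--Schwarz, for all $l$ and $g$,
\begin{equation}\label{high}
\int_{\lambda>x_N/r}w_l(\lambda r)|\widehat g|^2\,d\G\leq\frac8N\sum_{|k-l|\leq2N}\|\mathsf{A}_k\|\leq18\sqrt{Q/N}.
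\end{equation}
Take $g=1$ and $l=0,1$. Since $|\widehat1|^2\geq1/2$ on $[0,1/T]$, Lemma \ref{lcomp}(ii) gives, uniformly in $N$,
\begin{equation}\label{tail}
\int_{\lambda>x_N/r,\ \mu\leq1/T}(1+\lambda)^{1-d}\,d\G\lesssim\sqrt{Q/N}.
\end{equation}

Let $I_j=[j/T,(j+1)/T]$. We have $\sum_j\sup_{I_j}|\widehat g|^2\leq6\pi$. Indeed, after scaling to $T=1$, each supremum is at most $\int_{I_j}(2|\widehat g|^2+|\widehat g\,'|^2)$, and Plancherel's theorem applies. Using $w_l\leq1$, (\ref{high}) and \textbf{Condition 2(ii)}, we obtain
\begin{align*}
P&\leq18\sqrt{Q/N}+6\pi\sup_j\G([0,x_N/r]\times I_j)\\
&\leq18\sqrt{Q/N}+k_N\widetilde\G([0,1/T]).
\end{align*}
For $N$ large the first term is at most $P/2$. Hence $\sqrt Q\lesssim P\lesssim\widetilde\G([0,1/T])$. Now (\ref{tail}) gives tightness. Choosing $K_0$ with $\pi_T([0,K_0])\geq1/2$, we get $\widetilde\G([0,1/T])\leq2M_{K_0}(1/T)$. \qed

We record two more consequences of $|\widehat1|^2\geq1/2$ on $[0,1/T]$:
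\begin{align}
\int_{\mu\leq1/T}w_0(\lambda r)\,d\G&\leq2V,\label{mono}\\
\G([0,\infty)\times[0,1/T])&\leq2\Var\Big(\frac1T\int_0^TZ(0,t)\,dt\Big)\leq4\kappa(T).\label{mass}
\end{align}

\noindent\textbf{Proof of Theorem \ref{tupper}.} In case (i) let $U(t)=t^{-\theta}$, where we may take $\theta\in(0,1)$ rational. In case (ii) let $U(t)=t^{-1}\log^{-\alpha}(1/t)$. Near zero, $U$ decreases, $t^2U(t)$ increases and $U(t/4)\lesssim U(t)$.

Let $r\in\mathcal{E}(u)$, with $u^2\lesssim U(\kappa)$. By Theorem \ref{tcrit}(i), $\Delta\gtrsim1$ along some sequence. Along it, $P\gtrsim\sqrt Q$ and $V\lesssim u^2P^2$. Put $\eta=1/T$. By Lemma \ref{llow}, (\ref{mono}) and (\ref{mass}), for every $K\geq K_0$ we have $M_K(\eta)>0$ and
\[
\int_{\mu\leq\eta}w_0(\lambda r)\,d\G\lesssim u^2M_K^2(\eta)\lesssim M_K^2(\eta)\,U(M_K(\eta)),
\]
with constants independent of $K$. So, for some integer $K$, $r$ belongs to the set $\mathcal{R}_K$ of those $r\in(0,K]$ for which
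\begin{equation}\label{res}
M_K(\eta)>0,\qquad\int_{[0,K]\times[0,\eta]}w_0(\lambda r)\,d\G\leq KM_K^2(\eta)\,U(M_K(\eta))
\end{equation}
for arbitrarily small $\eta$. These sets do not depend on $u$ or $\delta$, and there are countably many of them. It suffices to bound one nonempty $\mathcal{R}_K$.

By \textbf{Condition 2(i)}, the $\mu$--marginal of $\G$ has no atoms. So $M_K$ is continuous and $M_K(0)=0$. Given $t_n\downarrow0$, let $\eta_n$ be the least solution of $M_K(\eta)=t_n$, for large $n$. If (\ref{res}) holds with $t_{n+1}\leq M_K(\eta)\leq t_n$, then $\eta\geq\eta_{n+1}$, and $r$ belongs to
\[
E_n=\Big\{r\in(0,K]:\ \int_{[0,K]\times[0,\eta_{n+1}]}w_0(\lambda r)\,d\G\leq Kt_n^2U(t_n)\Big\}.
\]
Thus $\mathcal{R}_K\subset\limsup E_n$. If $r,r'\in E_n$ and $|r-r'|\leq\ell$, integrating Lemma \ref{lcomp}(iv) gives $|r-r'|^2t_{n+1}\lesssim t_n^2U(t_n)$. Hence $E_n$ is covered by $\lceil K/\ell\rceil$ intervals of length
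\[
\ell_n=k\left(t_n^2U(t_n)/t_{n+1}\right)^{1/2}.
\]
Consequently $\mathcal{H}^f(\mathcal{R}_K)=0$ whenever $\sum_nf(\ell_n)<\infty$.

In case (i), take $t_n=\exp(-p^n)$ with $1<p<2-\theta$. Then $\ell_n=k\exp(-(2-\theta-p)p^n/2)$, and the series converges under (\ref{test}). In case (ii), take $t_n=e^{-n}$. Then $\ell_n\asymp n^{-\alpha/2}$, and the series converges for $f(t)=t^s$ with $s>2/\alpha$. \qed

An exceptional radius need only misbehave along a sequence of horizons. Convergence to a non--Gaussian law is much more restrictive.

\begin{theorem}\label{tnodal}
Under \textbf{Conditions 1 and 2} there is $\lambda_0>0$, depending only on the field, with the following property. Suppose that, for some level satisfying \textbf{Condition 3}, $\widetilde N_T(r)$ converges as $T\to\infty$ to a law other than $\mathcal{N}(0,1)$. Then $J_\nu(\lambda_0r)=0$.
\end{theorem}

\proof Let $r$ be such a radius; if there is none, any $\lambda_0$ will do. By Theorem \ref{tcrit}(i), $\Delta\gtrsim1$ for all large $T$. By Lemma \ref{llow}, the measures $\pi_T$ are tight for large $T$, and $V\lesssim u^2P^2\lesssim u^2\widetilde\G([0,1/T])^2$. Hence, by (\ref{mono}) and (\ref{mass}),
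\[
\int w_0(\lambda r)\,\pi_T(d\lambda)\leq\frac{2V}{\widetilde\G([0,1/T])}\lesssim u^2\kappa\to0.
\]
The measures $\pi_T$ depend on neither $r$ nor $u$. Fix one weak limit point $\pi$, and a point $\lambda_0$ of its support. For every radius as above, $\int w_0(\lambda r)\,\pi(d\lambda)=0$, and so $w_0(\lambda_0r)=0$. Since $w_0(0)=1$, we have $\lambda_0>0$. \qed

\section{Sharpness of the bounds}\label{ssharp}

\begin{theorem}\label{tsharp}
Let $d\geq2$.
\begin{itemize}
\item[(i)] Let $f$ be a gauge for which (\ref{test}) fails, and let $u>0$ be fixed. There is a field satisfying \textbf{Conditions 1 and 2} such that $\mathcal{E}(u)$ contains a dense $G_\delta$ subset of $(0,\infty)$ and has infinite $\mathcal{H}^f$--measure in every open interval of $(0,\infty)$.
\item[(ii)] Let $\alpha>0$. There are a field and a level satisfying \textbf{Conditions 1--3}, with $u^2=O(\kappa^{-1}\log^{-\alpha}(1/\kappa))$, such that $\mathcal{H}^{2/\alpha}(\mathcal{E}(u))=\infty$ if $\alpha>2$, and $\mathcal{E}(u)=(0,\infty)$ if $\alpha\leq2$.
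\end{itemize}
\end{theorem}

\proof \emph{Construction.} Take radii $r_n>0$, weights $m_n>0$ with $\sum_{n\geq1}m_n=1$, and levels $u_n$ with $\inf u_n>0$. Suppose that
\begin{equation}\label{weights}
\varepsilon_n:=u_n^2m_n\to0,\qquad\sum_{k>n}m_k\lesssim m_n\varepsilon_n.
\end{equation}
Choose $1=T_0<T_1<\cdots$ so that
\[
\log T_n\geq1/m_n,\qquad T_n^{-1/2}+\exp(-T_n^{1/2}/T_{n-1})\leq m_n^2.
\]
With $j$ the first positive zero of $J_\nu$, put
\[
C(z,\tau)=\sum_{n\geq1}m_nY_d(jz/r_n)e^{-\tau/T_n},\qquad u(T)=u_n\ \text{ for }T_n\leq T<T_{n+1}.
\]
\textbf{Conditions 1 and 2} hold by dominated convergence and Remark \ref{rcycle}. Take $\delta=1/2$. For large $n$ and $T\geq T_n$,
\begin{equation}\label{kap}
\kappa(T)\leq\kappa(T_n)\leq m_n^2+\sum_{k\geq n}m_k\leq2m_n.
\end{equation}
Also $u_n^2/\log T_n\leq\varepsilon_n$. So \textbf{Condition 3} holds.

Let $r>0$ satisfy $|r-r_n|\lesssim\sqrt{\varepsilon_n}$ along a subsequence, and take $T=T_n$ along it. Then $w_0(jr/r_n)\lesssim\varepsilon_n$ and $w_1(jr/r_n)\to w_1(j)>0$. Hence
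\begin{align*}
V&\leq2m_n^2+m_nw_0(jr/r_n)+\sum_{k>n}m_k\lesssim u_n^2m_n^2,\\
Q&\leq2T_n^{-1/2}+\kappa^2(T_n)\lesssim m_n^2,\\
P&\geq\langle\mathsf{A}_11,1\rangle\geq e^{-1}m_nw_1(jr/r_n)\gtrsim m_n.
\end{align*}
Thus $\Delta\gtrsim1$ and $Q\geq P^2\gtrsim(\log T_n)^{-2}$. By Theorem \ref{tcrit}(ii), $r\in\mathcal{E}(u)$. Write $B(x,\ell)=(x-\ell,x+\ell)$. We have shown that
\begin{equation}\label{limsup}
\mathcal{E}(u)\supset(0,\infty)\cap\limsup_nB(r_n,\ell_n)\qquad\text{whenever }\ell_n\lesssim\sqrt{\varepsilon_n}.
\end{equation}

\emph{Choice of the radii.} We use the mass transference principle of Beresnevich and Velani \cite{BV}. It states that if $f$ is a gauge, $\ell_n\to0$ and $\limsup B(x_n,f(\ell_n))$ has full Lebesgue measure in $\mathbb{R}$, then
\[
\mathcal{H}^f(I\cap\limsup B(x_n,\ell_n))=\mathcal{H}^f(I)
\]
for every open interval $I$. By reflection, it also applies on $(0,\infty)$.

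Suppose that $s_n\to0$ and $\sum s_n=\infty$. Sweeping across $(0,1]$, $(0,2]$, and so on, we can choose the $r_n$ so that every point of $(0,\infty)$ lies in infinitely many intervals $B(r_n,s_n)$. Every tail of $(r_n)$ is then dense, so the right side of (\ref{limsup}) is a dense $G_\delta$ set.

For (i), take $u_n=u$, $m_n$ proportional to $\exp(-2^{n+1})$, and $\ell_n=\exp(-2^n)$. Then (\ref{weights}) holds and $\ell_n\asymp\sqrt{\varepsilon_n}$. Since (\ref{test}) fails, we may take $s_n=f(\ell_n)$. Its failure also forces $f(t)/t\to\infty$ as $t\to0$, so $\mathcal{H}^f(I)=\infty$. The claim follows from (\ref{limsup}).

For (ii), take $m_n$ proportional to $(n!)^{-\alpha-1}$ and $u_n^2=m_n^{-1}\log^{-\alpha}(1/m_n)$. By (\ref{kap}), the level has the required growth. Moreover $\varepsilon_n\asymp(n\log n)^{-\alpha}$ and $\sum_{k>n}m_k\lesssim m_nn^{-\alpha-1}$, so (\ref{weights}) holds. For $n\geq2$, take $s_n=1/(n\log n)$ and $\ell_n=s_n^{\alpha/2}$. If $\alpha\leq2$, then $\ell_n\geq s_n$ and (\ref{limsup}) gives every radius. If $\alpha>2$, apply mass transference with $f(t)=t^{2/\alpha}$. \qed

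\subsection{Examples}

In both examples the level $u>0$ is fixed.

\subsubsection{Example 1}

All the radii allowed by Theorem \ref{tnodal} can occur. Let $0<2A<A'<1$, $\lambda_0>0$, and
\[
C(z,\tau)=\tfrac12Y_d(\lambda_0z)(1+\tau)^{-A}+\tfrac12e^{-z^2}(1+\tau)^{-A'}.
\]
\textbf{Condition 2} holds by Remark \ref{rcycle}, and $Q\asymp T^{-2A}$. If $J_\nu(\lambda_0r)\neq0$, then $V\asymp T^{-A}$, so $\Delta\to0$ and the limit is normal.

Let $J_\nu(\lambda_0r)=0$. Then $V\asymp T^{-A'}=o(Q)$ and $\Var F_3\leq\iint|C_{xy}|^3=o(Q)$. What remains is
\[
F_2=\frac{u\phi(u)}2\sum_{l,m}\frac1T\int_0^T\left(a_{lm}^2(t)-A_l(r,0)\right)dt.
\]
Here $\tau^AA_l(r,\tau)\to w_l(\lambda_0r)/2$. After multiplication by $T^A$, the term $l=0$ tends to zero in $L_2$, and each other term has a Rosenblatt limit \cite{DM,Taqqu}. The tails of the series are uniformly small in $L_2$, since $0\leq A_l(r,\tau)\leq A_l(r,0)(1+\tau)^{-A}$ and $\sum_lh(l,d)A_l^2(r,0)\leq1$. Hence $\widetilde N_T(r)$ converges in law to
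\[
\Big(\sum_{l\geq1}h(l,d)w_l^2(\lambda_0r)\Big)^{-1/2}\sum_{l\geq1}w_l(\lambda_0r)\sum_{m=1}^{h(l,d)}R_{lm},
\]
where the $R_{lm}$ are independent standard Rosenblatt variables with parameter $A$. This law has positive third moment.

When $J_\nu(\lambda_0)=0$, the unit sphere is such a radius, and the field satisfies Conditions K and L of \cite{LR}. So the assumption $C\geq0$, made in Condition 1 of that paper, cannot be omitted from its Theorem 5.

\subsubsection{Example 2}

\textbf{Condition 2(ii)} cannot be dropped from Theorem \ref{tupper}. Let
\[
C(z,\tau)=e^{-z^2}(1+\tau)^{-1/10}\cos\tau.
\]
At every radius, $V=O(1/T)$ and $Q\asymp T^{-1/5}$. Testing $\mathsf{A}_0$ on $e^{it}$ gives $P\gtrsim T^{-1/10}$. By Theorem \ref{tcrit}(ii) with $\delta=1/2$, every radius is exceptional.

\end{document}
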